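# Worst-case Support Size of the Gaussian Scale-Mixture Covariance NPMLE on the Square Lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

An isotropic spatial covariance function can be estimated by maximizing the Gaussian likelihood over all mixtures of Gaussian kernels with scales in $[0,U]$. Siriwardana, Song, Bao and Berg showed that the maximizer can be represented with at most $N$ support points, where $N$ is the number of distinct distances between the sites. On an $m\times m$ lattice, $N$ has order $m^2/\sqrt{\log m}$. We show that this order cannot be improved. For unit spacing, a known mean, fixed $U$ and all large $m$, the largest number of support points that a dataset can force is exactly $\lceil N/2\rceil$. With either a known mean or an unknown intercept, we prove a lower bound $cm^2/\sqrt{\log m}$ for all large $m$, uniformly in $U$. Both lower bounds hold for every global maximizer, on non-empty open sets of data. On an equally spaced transect with known mean, we also find an open set of data for which the mixing measure is not unique. The results concern worst-case data, not typical samples.

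**Keywords:** Spatial Covariance Estimation, Gaussian Scale Mixtures, Nonparametric Maximum Likelihood, Distinct Distances, Chebyshev Systems

## 1 Introduction

Kriging requires a covariance function, and a misspecified parametric family can distort both predictions and their standard errors. Scale mixtures of Gaussian kernels offer an alternative that is always positive definite. Siriwardana et al. (2026) fit the mixing measure by nonparametric maximum likelihood (NPML), and use the fit to estimate the sizes of HIV key populations in Sub-Saharan Africa.

The complexity of such a fit is the number of support points of its mixing measure. Proposition 2 of that paper shows that $N$ points suffice, where $N$ counts the distinct interpoint distances. On an $m\times m$ lattice, the distance count of Erdős (1946) turns this into $O(m^2/\sqrt{\log m})$. The proof uses Carathéodory's theorem and applies to every matrix in the model, whether or not it maximizes a likelihood. One might therefore expect maximizers to be much simpler, and the arithmetic factor $\sqrt{\log m}$ to be an artifact.

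In this paper, we show that the bound has the correct order. The sites have unit spacing and the scales lie in $[0,U]$.

- With a known mean, fixed $U$ and large $m$, the worst-case support size is exactly $\lceil N/2\rceil$ (Proposition 1).
- With a known mean or an unknown intercept, the worst case has order $m^2/\sqrt{\log m}$ for large $m$, with constants independent of $U$ (Proposition 2). This includes the practical choice in which $U$ is proportional to the diameter of the lattice.
- On a transect of $n\ge3$ sites with known mean, the worst case is $\lceil n/2\rceil$ for every $U$, and the mixing measure is non-unique on an open set of data (Proposition 3).

### 1.1 Related Work

For mixture densities fitted to $n$ independent observations, Lindsay (1983) showed that $n$ support points suffice. In Gaussian location mixtures, widely separated observations attain this bound, and Polyanskiy and Sellke (2025) use separated clusters to obtain any prescribed support size. Subgaussian samples give only $O(\log n)$ points with high probability (Polyanskiy and Wu, 2020). Han, Shen and Wu (2026) study this self-regularization in higher dimensions.

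Total positivity gives uniqueness and sharper upper bounds for mixture densities (Lindsay and Roeder, 1993). It also gives support bounds for least squares estimators of autocovariance sequences (Song and Berg, 2024). Remark 2 of Siriwardana et al. (2026) suggests that it might improve their bound and yield uniqueness. Our results show how far this can go. The classical theory saves a factor of two, which is the entire possible gain in the setting of Proposition 1, and uniqueness can fail.

We know of no earlier lower bound for the covariance estimator. Separating the observations is not available here, because the sites are fixed and the data form one dependent vector. Moreover, the likelihood of a linear covariance model is not concave and can have several local maxima (Zwiernik, Uhler and Richards, 2017). We use the gradient function of Lindsay (1983), but global optimality needs its own proof. We first find data for which white noise is the global maximizer and the gradient function vanishes to very high order. A small perturbation then splits this zero into many zeros, and a second perturbation places mass near each of them.

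Section 2 describes the designs and datasets. Section 3 develops the perturbation argument, and Section 4 proves the three propositions. Section 5 discusses their limitations. The longest global comparison is proved in the Appendix.

## 2 Data Description

**Designs.** The square lattice is $\{0,\dots,m-1\}^2$, with $n=m^2$ sites. The transect is $\{0,\dots,n-1\}\times\{0\}$. In either case, let
$$0=k_0<k_1=1<\dots<k_{N-1}$$
be the distinct squared distances. Thus $N$ includes zero, as in the proof of Siriwardana et al. Let $A_j$ be the $0$–$1$ matrix marking pairs of sites at squared distance $k_j$, so that $A_0=I$. Let $e_x$ be the indicator vector of the site $x$.

**Number of Distances.** Let $S(x)$ count the integers in $[0,x]$ that are sums of two squares. Landau's theorem with its second term (Shanks, 1964) states that
$$S(x)=\frac{b_0x}{\sqrt{\log x}}\Big\{1+\frac{b_1}{\log x}+O\Big(\frac1{\log^2x}\Big)\Big\},\tag{1}$$
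with $b_0\approx0.764$ and $b_1\approx0.582$. Every sum of two squares below $m^2$ occurs on the lattice. Hence $S(m^2-1)\le N\le S(2m^2)$, and $N\asymp m^2/\sqrt{\log m}$. Equation (1) also gives
$$2S(m^2-m)-S(2m^2)\sim b_0(\log2)\,m^2(\log m^2)^{-3/2}>0.$$
Therefore, for large $m$,
$$k_{\lceil N/2\rceil-1}\le m^2-m.\tag{2}$$

**A Four-point Dataset.** Put $t=\lfloor m/\sqrt2\rfloor$ and $s=m-1-t$, so that $s\le t$. The sites
$$a_1=(s,0),\quad a_2=(m-1,0),\quad a_3=(s,t),\quad a_4=(m-1,t)$$
form a square of side $t$. The data for Proposition 1 are perturbations of multiples of
$$z_\eta=e_{a_1}+\eta e_{a_2}-\eta e_{a_3}+\eta^2e_{a_4},$$
with $\eta>0$ small.

**A Dataset with Zero Sum.** Define the normalized Fejér kernel
$$F_\ell(\theta)=\Big(\frac{\sin(\ell\theta/2)}{\ell\sin(\theta/2)}\Big)^2=\frac1\ell\sum_{|j|<\ell}\Big(1-\frac{|j|}\ell\Big)e^{ij\theta}.$$
Given an integer $R\ge2$ and $0<\varepsilon<1/10$, put $L=\lfloor\varepsilon m/R\rfloor$. For $\omega\in\mathbb R^2$, let
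$$\rho(\omega)=\frac{1-F_R(L\omega_1)}{1-1/R}=1-\frac2{R-1}\sum_{j=1}^{R-1}\Big(1-\frac jR\Big)\cos(jL\omega_1).\tag{3}$$
Since $\rho\ge0$, the Fejér–Riesz theorem gives a real vector $z^F$ with
$$\Big|\sum_xz^F(x)e^{i\omega\cdot x}\Big|^2=\rho(\omega),$$
supported on the sites $(\lfloor m/2\rfloor+jL,\lfloor m/2\rfloor)$, $0\le j<R$. It has unit length and zero sum. The data for Proposition 2 are perturbations of a multiple of $z^F$.

## 3 Methodology

### 3.1 Gaussian Scale-Mixture Model and NPML Estimator

Let $K_\alpha$ be the matrix with entries $\exp(-|x-x'|^2/\alpha^2)$, and let $K_0=I$. The model is $Y\sim N_n(X\beta,\Sigma)$, with $\Sigma$ in
$$\mathcal H=\Big\{\Sigma(\mu)=\int K_\alpha\,d\mu(\alpha):\ \mu\ne0\text{ a finite positive measure on }[0,U]\Big\},$$
where $0<U<\infty$. All these matrices are positive definite. We consider a known mean (taken to be zero, with $X$ absent) and an unknown intercept ($X=\mathbf 1$). Define
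$$P_\Sigma=\Sigma^{-1}-\Sigma^{-1}X(X^\top\Sigma^{-1}X)^{-1}X^\top\Sigma^{-1},\qquad P=P_I,$$
omitting the second term when $X$ is absent. With $y=Y/\sqrt n$, maximizing the profile likelihood is the same as minimizing
$$\mathcal L_y(\Sigma)=y^\top P_\Sigma y+n^{-1}\log|\Sigma|.$$
This function depends on $y$ only through $Py$, and we always assume $Py\neq0$. Its minimum over the positive multiples of $\Sigma$ is
$$1+\log\big(y^\top P_\Sigma y\,|\Sigma|^{1/n}\big),\tag{4}$$
attained at $(y^\top P_\Sigma y)\Sigma$. Mixtures of total mass one form a compact set, so a minimizer over $\mathcal H$ exists.

An *NPML measure* is any measure representing a minimizer. Let $\kappa(Y)$ be the smallest support size of an NPML measure. In this notation, Siriwardana et al. prove $\kappa(Y)\le N$.

We reparametrize by $q=e^{-1/\alpha^2}\in[0,q_U]$, where $q_U=e^{-1/U^2}<1$, and also regard $\mu$ as a measure in $q$. Then
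$$K_\alpha=I+qB(q),\qquad B(q)=\sum_{j\ge1}q^{k_j-1}A_j.$$
We repeatedly use Descartes' rule: a nonzero polynomial with $r$ monomials has at most $r-1$ positive zeros, counted with multiplicity. The upper bound below is an immediate consequence of classical moment theory.

**Lemma 1.** *For every dataset, $\kappa(Y)\le\lceil N/2\rceil$.*

*Proof.* The matrix $\Sigma(\mu)$ is determined by the integrals of $q^{k_0},\dots,q^{k_{N-1}}$. By Descartes' rule, these functions form a Chebyshev system on $[0,q_U]$. The *index* of a discrete measure counts each interior support point as $1$ and each endpoint as $1/2$.

For a Chebyshev system of $N$ functions, every boundary point of the moment cone has a representation of index at most $(N-1)/2$. Every interior point has a representation of index $N/2$ that omits the right endpoint (Karlin and Studden, 1966, Chapter II, Sections 2–3). In either case there are at most $(N+1)/2$ support points. ∎

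Write $\mathcal W(q_1,\dots,q_r)=\operatorname{span}\{I,B(q_1),\dots,B(q_r)\}$.

**Lemma 2.** *Let $r\le N-1$. For distinct positive $q_i$, the matrices $I,B(q_1),\dots,B(q_r)$ are linearly independent. As $\lambda\downarrow0$, the space $\mathcal W(\lambda,2\lambda,\dots,r\lambda)$ has a basis converging to $A_0,\dots,A_r$.*

*Proof.* The matrix $(q_i^{k_j-1})_{1\le i,j\le r}$ is nonsingular by Descartes' rule, which proves independence. In particular, there are numbers $c_{li}$ with $\sum_ic_{li}i^{k_j-1}=1[j=l]$ for $1\le j,l\le r$. Then $\lambda^{1-k_l}\sum_ic_{li}B(i\lambda)=A_l+O(\lambda)$. ∎

### 3.2 A Criterion for Many Support Points

Let $\|\Delta\|$ denote the Frobenius norm. Since $P_{I+\Delta}=P-P\Delta P+P\Delta P\Delta P+O(\|\Delta\|^3)$, we have, uniformly for bounded $y=Py$,
$$\mathcal L_y(I+\Delta)-\mathcal L_y(I)=D_y(\Delta)+\tfrac12Q_y(\Delta)+O(\|\Delta\|^3),\tag{5}$$
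where
$$D_y(\Delta)=\frac{\operatorname{tr}\Delta}n-y^\top\Delta y,\qquad Q_y(\Delta)=2|P\Delta y|^2-\frac{\|\Delta\|^2}n.$$

Every difference $\Sigma(\mu)-I$ lies in the cone
$$\mathcal C=\Big\{\theta I+\int B(q)\,d\nu(q):\ \theta\in\mathbb R,\ \nu\text{ a finite measure on }[0,q_U],\ \nu\ge0\Big\},$$
with $d\nu=q\,d\mu$. Both $\theta$ and the total mass of $\nu$ are entries of the matrix, so $\mathcal C$ is closed by weak compactness. For a unit vector $z$,
$$D_z\Big(\theta I+\int B\,d\nu\Big)=\int E_z\,d\nu,\qquad E_z(q)=-\sum_{j\ge1}(z^\top A_jz)\,q^{k_j-1}.$$

Call a unit vector $z=Pz$ *stable* if the following conditions hold:

1. (Global optimality) $z^\top P_\Sigma z\,|\Sigma|^{1/n}>1$ for every $\Sigma\in\mathcal H$ that is not a multiple of $I$.
2. (Gradient) $E_z\ge0$ on $[0,q_U]$.
3. (Curvature) $Q_z(\Delta)>0$ for every nonzero $\Delta\in\mathcal C$ with $D_z(\Delta)=0$.

By (4), condition 1 says that $I$ is the only minimizer of $\mathcal L_z$. By (4) and compactness, it also implies that all minimizers of $\mathcal L_y$ tend to $I$ as $y\to z$.

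**Lemma 3.** *If $z$ is stable, then so is every unit vector $z'=Pz'$ that is sufficiently close to $z$ and satisfies $E_{z'}\ge0$ on $[0,q_U]$.*

*Proof.* Otherwise there is a sequence $z_l\to z$ satisfying condition 2 and violating condition 1 or 3. If condition 3 fails infinitely often, a limit of violating matrices of unit norm contradicts condition 3 for $z$.

If condition 1 fails, then $\mathcal L_{z_l}$ has a minimizer $I+\delta_l\Delta_l$ with $\Delta_l\in\mathcal C$, $\|\Delta_l\|=1$ and $0<\delta_l\to0$. By (5),
$$0\ge D_{z_l}(\Delta_l)/\delta_l+\tfrac12Q_{z_l}(\Delta_l)+O(\delta_l).$$
The first term is nonnegative. Any limit point $\Delta$ therefore has $D_z(\Delta)=0$ and $Q_z(\Delta)\le0$, again a contradiction. ∎

The next lemma turns zeros of $E_z$ into support points.

**Lemma 4.** *Let $z$ be stable. Suppose that the zeros of $E_z$ in $[0,q_U]$ are exactly $0<q_1<\dots<q_r$, and that $Q_z$ is positive definite on $\mathcal W=\mathcal W(q_1,\dots,q_r)$. Fix disjoint neighborhoods of $0,q_1,\dots,q_r$. Then, on a non-empty open set of data, every NPML measure gives positive mass to each neighborhood. In particular, $\kappa(Y)\ge r+1$ on this set.*

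*Proof.* Put $\Delta_*=\sum_iB(q_i)$, and write $Q_z(\cdot,\cdot)$ for the symmetric bilinear form of $Q_z$. Positive definiteness makes $\Delta\mapsto P\Delta z$ injective on $\mathcal W$. Hence there is $u=Pu$ with
$$2u^\top\Delta z=Q_z(\Delta_*,\Delta)\qquad(\Delta\in\mathcal W).$$
The function $M(\Delta)=\frac12Q_z(\Delta)-2u^\top\Delta z$ then has the unique minimizer $\Delta_*$ on $\mathcal W$.

We claim that the ball $|y-z-\delta u|<\delta^2$ has the required property for small $\delta>0$. Take any sequence $\delta\to0$, any $y_\delta$ in these balls, and any NPML measures $\mu_\delta$. We may replace $y_\delta$ by $Py_\delta$. By (5),
$$\begin{aligned}\mathcal L_{y_\delta}(I+\Delta)-\mathcal L_{y_\delta}(I)={}&D_z(\Delta)+\tfrac12Q_z(\Delta)-2\delta u^\top\Delta z\\&+O(\delta^2\|\Delta\|+\delta\|\Delta\|^2+\|\Delta\|^3).\end{aligned}\tag{6}$$
Conditions 2 and 3, with compactness of the unit sphere of $\mathcal C$, give $D_z(\Delta)+\frac12Q_z(\Delta)\ge c\|\Delta\|^2$ for some $c>0$ and all small $\Delta\in\mathcal C$. Since $\Sigma(\mu_\delta)\to I$, it follows that $\Delta_\delta=\{\Sigma(\mu_\delta)-I\}/\delta$ is bounded.

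For small $\delta$, the matrix $I+\delta\Delta_*$ belongs to $\mathcal H$: it has weight $\delta/q_i$ at $q_i$ and weight $1-\sum_i\delta/q_i$ at zero. Comparing it with the minimizer in (6) gives
$$D_z(\Delta_\delta)/\delta+M(\Delta_\delta)\le M(\Delta_*)+o(1).$$
Pass to a subsequence along which $\Delta_\delta\to\Delta$ and the measures $q\,d\mu_\delta/\delta$ converge weakly to $\nu$. Then $\int E_z\,d\nu=0$, so $\nu$ is supported on $\{q_1,\dots,q_r\}$ and $\Delta\in\mathcal W$. Also $M(\Delta)\le M(\Delta_*)$, so $\Delta=\Delta_*$.

By Lemma 2, $\nu$ has mass one at each $q_i$. Hence $\mu_\delta$ eventually charges the neighborhood of each $q_i$. It also charges the neighborhood of zero, because its total mass tends to one and $\int q\,d\mu_\delta\to0$. Thus no sequence of counterexamples exists. ∎

## 4 Support Size of the NPML Estimator

### 4.1 The Exact Worst Case with a Known Mean

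In this subsection the design is the square lattice, the mean is known, and $U$ is fixed. We first compute the curvature at $e_{a_1}$. The site $a_1$ was chosen to make it positive at all distances up to $m$. By (2), these make up at least half of all distances.

**Lemma 5.** *We have $Q_{e_{a_1}}(\sum_j\Delta_jA_j)=\sum_jd_j\Delta_j^2$, where $d_j\ge1/n$ whenever $k_j\le m^2$, and $\sum_j\max(-d_j,0)\le n$.*

*Proof.* The form is diagonal, with
$$d_j=2\#\{x:|x-a_1|^2=k_j\}-\|A_j\|^2/n.$$
Thus $nd_j$ is an integer, and the negative parts sum to at most $n$.

For $0\le i<m$, let $v(i)$ count the $x_1\in\{0,\dots,m-1\}$ with $|x_1-s|=i$. Put $w(0)=1$ and $w(i)=2(1-i/m)$ for $i\ge1$. Counting by absolute coordinate differences and symmetrizing gives
$$d_j=\sum_{\substack{0\le i,l<m\\ i^2+l^2=k_j}}\{v(i)+v(l)-w(i)w(l)\}.$$
The indices fall into three classes.

| Index $i$ | $v(i)$ | Strict upper bound on $w(i)$ |
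|---|---|---|
| $1\le i\le s$ | $2$ | $2$ |
| $i=0$ or $s<i\le t$ | $1$ | $\sqrt2$ |
| $i>t$ | $0$ | $2-\sqrt2$ |

Now $4=2\cdot2$, $3>2\sqrt2$, $2=\sqrt2\cdot\sqrt2$, $2>2(2-\sqrt2)$ and $1>\sqrt2(2-\sqrt2)$. So every summand is positive unless both $i$ and $l$ exceed $t$, in which case $k_j>m^2$. ∎

**Lemma 6.** *For all $m\ge m_0(U)$, the vector $e_{a_1}$ is stable.*

*Proof.* Condition 2 holds because $E_{e_{a_1}}\equiv0$. If $\Delta=\sum_j\Delta_jA_j\in\mathcal C$, then $0\le\Delta_j\le q_U^{k_j-1}\Delta_1$ for $j\ge1$. By Lemma 5,
$$Q_{e_{a_1}}(\Delta)\ge\Delta_0^2/n+\big(1/n-nq_U^{2m^2}\big)\Delta_1^2.$$
This gives condition 3 for large $m$.

For condition 1, normalize $\mu$ to have mass one. Let $Z$ be the centered Gaussian field on $\mathbb Z^2$ with covariance $c(x)=\int q^{|x|^2}d\mu$. Its covariance $c_1$ at distance one is positive, since $\Sigma\ne I$, and $c(x)\le c_1q_U^{|x|^2-1}$ for $x\neq0$. The spectral densities of the Gaussian kernels are positive and jointly continuous in scale and frequency; see (9). Hence the spectral density of $Z$ lies between two positive constants $\lambda_U$ and $\Lambda_U$ that depend only on $U$.

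Let $\Pi=\{x:x_2>0\}\cup\{x:x_2=0,\ x_1>0\}$ and $\sigma^2=\operatorname{Var}(Z_0\mid Z_x,\ x\in\Pi)$. Then $\lambda_U\le\sigma^2\le1-c_1^2$. Order the sites so that the predecessors of $x$ lie in $x+\Pi$. The determinant $|\Sigma|$ is the product of the successive conditional variances. The first is one and the others are at least $\sigma^2$, so
$$|\Sigma|^{1/n}\ge\sigma^2(1-c_1^2)^{-1/n}\ge\sigma^2+\lambda_Uc_1^2/n.\tag{7}$$

We next truncate the best predictor of $Z_0$, using the exponential weights of Combes and Thomas (1973). Its coefficient vector is $\phi=T^{-1}(c|_\Pi)$, where $T$ is the covariance operator on $\ell^2(\Pi)$. Let $W$ denote multiplication by $e^{\gamma\min(|x|,s)}$. For a small $\gamma=\gamma(U)>0$, Schur's test gives
$$\|WTW^{-1}-T\|_{\rm op}\le\sum_xc(x)(e^{\gamma|x|}-1)\le\lambda_U/2.$$
Consequently $|W\phi|\le2|W(c|_\Pi)|/\lambda_U\le C_Uc_1$. Discarding the coefficients with $|x|>s$ increases the prediction variance by at most $\Lambda_UC_U^2c_1^2e^{-2\gamma s}$. The remaining sites, translated by $a_1$, lie in the lattice. Therefore
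$$1/(\Sigma^{-1})_{a_1a_1}\le\sigma^2+\Lambda_UC_U^2c_1^2e^{-2\gamma s}.$$
Since $s\asymp m$, this is smaller than (7) for large $m$, uniformly in $\mu$. ∎

Some distances do not occur from $a_1$, so first-order perturbations of $e_{a_1}$ cannot control every coefficient of $E$. The other three sites solve this problem.

**Lemma 7.** *Let $g(q)$ be any linear combination of $q^{k_1-1},\dots,q^{k_{N-1}-1}$. There are unit vectors $z$ arbitrarily close to $e_{a_1}$ for which $E_z$ is a positive multiple of $g$.*

*Proof.* The products of the entries of $z_\eta$ along the sides of the square sum to $\eta-\eta+\eta^3-\eta^3=0$. Along its diagonals they sum to $\eta^2-\eta^2=0$. Thus $z_\eta^\top A_jz_\eta=0$ for every $j\ge1$.

It suffices to show that the vectors $A_jz_\eta$, $0\le j<N$, are linearly independent for small $\eta>0$. The map $z\mapsto(z^\top A_jz)_j$ is then a submersion at $z_\eta/|z_\eta|$. It therefore sends every neighborhood of that point onto a neighborhood of $(1,0,\dots,0)$.

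Call $k_j$ *visible* if it is a squared distance from $a_1$. Equivalently, it occurs between two sites whose first coordinates differ by at most $t$. Suppose that independence fails along a sequence $\eta\to0$. Write the dependence as
$$(\eta\Delta'+\Delta'')z_\eta=0,\qquad\|\Delta'\|+\|\Delta''\|=1,$$
where $\Delta'$ is a combination of the $A_j$ with $k_j$ visible and $\Delta''$ is a combination of the others. Note that $\Delta''e_{a_1}=\Delta''e_{a_3}=0$. Dividing by $\eta$ and passing to a subsequential limit gives
$$\Delta'e_{a_1}+\Delta''e_{a_2}=0,\qquad\|\Delta'\|+\|\Delta''\|=1.$$
The second vector vanishes at all sites with $x_1\ge s$. These sites realize every visible distance from $a_1$, so $\Delta'=0$. Every distance occurs from the corner $a_2$, so $\Delta''=0$. This is a contradiction. ∎

**Proposition 1.** *Fix $0<U<\infty$ and suppose that the mean is known. For all $m\ge m_0(U)$, on the $m\times m$ lattice,*
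$$\max_Y\kappa(Y)=\lceil N/2\rceil,$$
*and the maximum is attained on a non-empty open set of data.*

*Proof.* The upper bound is Lemma 1. Put $r=\lceil N/2\rceil-1$, and take $q_i=i\lambda$ for $i<r$ and $q_r=q_U$. By Lemma 2, as $\lambda\downarrow0$ the space $\mathcal W=\mathcal W(q_1,\dots,q_r)$ converges to the span of
$$A_0,\ \dots,\ A_{r-1},\ \sum_{j\ge r}q_U^{k_j}A_j.$$
These matrices are orthogonal for $Q_{e_{a_1}}$. By (2) and Lemma 5, the form is positive on each of the first $r$. On the last it is at least $q_U^{2k_r}(1/n-nq_U^{2m})$, which is positive for large $m$. Fix $\lambda<q_U/r$ so small that $Q_{e_{a_1}}$ is positive definite on $\mathcal W$.

Since $2r\le N-1$, there is a nonzero polynomial $g(q)=\sum_{j=1}^{2r}g_jq^{k_j-1}$ with double zeros at $q_1,\dots,q_{r-1}$ and a zero at $q_U$. These are $2r-1$ homogeneous linear conditions. By Descartes' rule, the multiplicities are exact, there are no other positive zeros, and every $g_j$ is nonzero. In particular $g(0)\ne0$. After a change of sign if necessary, $g\ge0$ on $[0,q_U]$, with zeros exactly at $q_1,\dots,q_r$.

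By Lemma 7, choose a unit vector $z$ near $e_{a_1}$ with $E_z$ a positive multiple of $g$. If $z$ is close enough, it is stable by Lemmas 3 and 6, and $Q_z$ is positive definite on $\mathcal W$. Lemma 4 gives $\kappa(Y)\ge r+1$ on a non-empty open set. ∎

**Remark 1** (Location of the support points). The proof puts most support points at very small scales, but this is not essential. Fix $0<\delta<1/2$ and $q_*\in(0,q_U)$. For large $m$, one can force $r=\lfloor(1/2-\delta)N\rfloor$ support points into any neighborhood of $q_*$.

To see this, let distinct $q_1,\dots,q_r$ tend to $q_*$. By divided differences, $\mathcal W$ tends to the space of matrices $\theta I+\sum_{j\ge1}h(k_j)q_*^{k_j}A_j$, where $h$ is a polynomial of degree below $r$. Lagrange interpolation at the integers $k_1,\dots,k_r$ gives
$$\max_{0\le k\le2m^2}|h(k)|\le\frac{(4m^2)^{r-1}}{(r-1)!}\max_{1\le j\le r}|h(k_j)|.$$
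The factor on the right is $e^{o(m^2)}$, since $r=o(m^2)$. By (1), $k_r\le(1-\delta)m^2$. Lemma 5 then makes $Q_{e_{a_1}}$ positive definite on the limiting space, because $1/n>ne^{o(m^2)}q_*^{2\delta m^2}$. The proof finishes as before, with a polynomial having $2r+1$ monomials and $r$ double zeros.

### 4.2 An Unknown Intercept and Arbitrary Scales

The proof of Lemma 6 uses a condition number bound that deteriorates as $U$ grows. The dataset $z^F$ allows us to dispense with any such bound.

**Lemma 8.** *There are absolute constants $R$, $\varepsilon$ and $m_0$ such that $z^F$ satisfies condition 1 for all $m\ge m_0$ and all $0<U<\infty$, with either a known mean or an unknown intercept.*

The proof of Lemma 8 is given in Section 6.1.

**Proposition 2.** *There are absolute constants $c>0$ and $m_0$ with the following property. Let $m\ge m_0$ and $0<U<\infty$, and let the mean be known or an unknown intercept. On the $m\times m$ lattice, there is a non-empty open set of data on which*
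$$\kappa(Y)\ge c\,\frac{m^2}{\sqrt{\log m}}.$$

*Proof.* Write $z=z^F$. By (3),
$$E_z(q)=\frac2{R-1}\sum_{j=1}^{R-1}\Big(1-\frac jR\Big)q^{j^2L^2-1}.\tag{8}$$
Its coefficients are nonnegative, and its lowest term is $(2/R)q^{L^2-1}$.

*Stability.* Let $\Delta$ be a combination of the $A_j$ with $k_j<L^2/4$, and let $\Delta(x)$ be its entry at lag $x\in\mathbb Z^2$. The vector $\Delta z$ is a combination of disjointly supported translates of $\Delta(\cdot)$, all inside the lattice. Hence $\mathbf 1^\top\Delta z=0$ and
$$|P\Delta z|^2=\sum_x\Delta(x)^2\ge\|\Delta\|^2/n.$$
So $Q_z$ is positive definite on the span of these $A_j$. By (8), a matrix in $\mathcal C$ with $D_z(\Delta)=0$ is a combination of $I$ and $B(0)=A_1$. Together with Lemma 8, this shows that $z$ is stable.

*Prescribing coefficients.* The vectors $\mathbf 1$ and $A_jz$, for $k_j<L^2$, are linearly independent. Indeed, evaluating a dependence at the site $(0,0)$ removes the coefficient of $\mathbf 1$. Let $x_0$ be the leftmost support point of $z$. Evaluating at $x_0+(-i,l)$, where $i,l\ge0$ and $i^2+l^2=k_j$, then removes the coefficient of $A_jz$.

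By the implicit function theorem, any sufficiently small values of the coefficients of $q^{k_j-1}$ in $E_{z'}$, for $0<k_j<L^2$, are realized by a unit vector $z'\perp\mathbf 1$. We may take $z'$ to depend smoothly on these values, with $z'=z$ when they vanish.

*Splitting the zero.* Let $r$ be the largest integer with $k_{2r}<L^2/4$. Since $L\asymp m$, equation (1) gives $r\ge cm^2/\sqrt{\log m}$. Prescribe the coefficients $\lambda^{L^2-k_j}\xi_j$ for $1\le j\le2r$, and zero for the other $k_j<L^2$. The polynomial
$$\Phi_{\lambda,\xi}(x)=\lambda^{1-L^2}E_{z'}(\lambda x)$$
has coefficients that extend smoothly to $\lambda=0$, where
$$\Phi_{0,\xi}(x)=\sum_{j=1}^{2r}\xi_jx^{k_j-1}+\frac2Rx^{L^2-1}.$$

Impose the $2r$ equations $\Phi=\Phi'=0$ at $x=1,\dots,r$. At $\lambda=0$ they form a nonsingular linear system in $\xi$, by Descartes' rule. The same rule shows that the resulting polynomial has $2r+1$ nonzero coefficients, that these zeros are exactly double, and that it is positive elsewhere on $[0,\infty)$. The implicit function theorem continues the solution to $\xi(\lambda)$ for small $\lambda$.

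On any fixed interval $[0,x_*]$ with $x_*>r$, convergence in $C^2$ shows that $\Phi_{\lambda,\xi(\lambda)}$ is positive away from $1,\dots,r$ for small $\lambda$. Choose $x_*$ so large that $\sum_j|\xi_j(\lambda)|x_*^{k_j-L^2}\le1/R$ for all small $\lambda$. The coefficients of $E_{z'}$ converge to the nonnegative coefficients in (8). Hence, uniformly for $x_*\le x\le q_U/\lambda$,
$$x^{1-L^2}\Phi_{\lambda,\xi(\lambda)}(x)\ge-\frac1R+\frac2R-o(1)>0.$$
Thus $E_{z'}\ge0$ on $[0,q_U]$, with zeros exactly at $\lambda,2\lambda,\dots,r\lambda$.

For small $\lambda$, the vector $z'$ is stable by Lemma 3. By Lemma 2, $Q_{z'}$ is positive definite on $\mathcal W(\lambda,\dots,r\lambda)$. Lemma 4 completes the proof. ∎

### 4.3 Transects and Non-uniqueness

**Proposition 3.** *Consider the transect with $n\ge3$ sites, a known mean and any $0<U<\infty$.*

*(a) We have $\max_Y\kappa(Y)=\lceil n/2\rceil$, attained on a non-empty open set.*

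*(b) On a non-empty open set of data, the NPML covariance matrix is unique but has both a finitely supported representing measure and one with support $[0,U]$.*

*Proof.* Here $N=n$. Let $z$ be the indicator of the last site, and let $\sigma_i^2$ be the conditional variance of the $i$th observation given its predecessors. Stationarity gives $\sigma_1^2\ge\dots\ge\sigma_n^2$, and the first inequality is strict unless $\Sigma$ is a multiple of $I$. Since $z^\top\Sigma^{-1}z=1/\sigma_n^2$ and $|\Sigma|=\prod_i\sigma_i^2$, condition 1 holds.

On $\mathcal V=\operatorname{span}\{A_0,\dots,A_{n-1}\}$ we have $D_z=0$ and
$$Q_z\Big(\sum_j\Delta_jA_j\Big)=\Delta_0^2+\sum_{j\ge1}\frac{2j}n\Delta_j^2.$$
So $z$ is stable. The vectors $A_jz$ form the standard basis, so the conclusion of Lemma 7 holds at $z$. The polynomial $g$ from the proof of Proposition 1, with Lemmas 1, 3 and 4, gives (a).

For (b), positive definiteness of $Q_z$ and the implicit function theorem give a smooth map $y\mapsto\Sigma_y$ near $z$, where $\Sigma_y$ is the unique minimizer of $\mathcal L_y$ on a fixed ball around $I$ in $\mathcal V$. Its derivative $\dot\Sigma(u)$ at $z$ satisfies $Q_z(\dot\Sigma(u),\Delta)=2u^\top\Delta z$ for $\Delta\in\mathcal V$. It is onto, because the $A_jz$ are independent.

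The convex set $\mathcal H$ contains $I$ and has non-empty interior in $\mathcal V$, by Lemma 2. Hence $\Sigma_y$ lies in that interior for an open set of $y$ that accumulates at $z$. All global minimizers tend to $I$ as $y\to z$, so $\Sigma_y$ is the unique NPML matrix for those $y$ close enough to $z$.

For small $\delta>0$, the matrix $\Sigma_y-\delta\int_0^UK_\alpha\,d\alpha$ is still in $\mathcal H$. Adding $\delta$ times Lebesgue measure to one of its representing measures gives a representation of $\Sigma_y$ with full support. The proof of Lemma 1 supplies a finitely supported one. ∎

## 5 Discussion

On the square lattice, likelihood maximization does not reduce the worst-case order of the support size below the number of distinct distances. With a known mean, fixed $U$ and large $m$, it gives no reduction at all: some datasets require as many support points as the most complicated matrix in the model.

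The results have limitations. The open sets have positive probability under every nondegenerate Gaussian model, but we give no lower bound on that probability. The fitted covariances are very close to white noise, and the results do not suggest that typical samples need many support points. They show that any bound of smaller order must exclude some data or allow approximation. We have also not determined the exact worst case when an intercept is estimated, or when $U$ is proportional to $m$. In those settings, Proposition 2 and Lemma 1 determine it up to a constant factor.

## 6 Appendix

### 6.1 Proof for Lemma 8

Write $z=z^F$, and suppose that $\Sigma=\Sigma(\mu)$ satisfies $z^\top P_\Sigma z\,|\Sigma|^{1/n}\le1$. We show that $\Sigma$ is a multiple of $I$. We split $\mu$ into a well-conditioned part and a long-range part. The first is controlled by Jensen's inequality, and the second is removed by a high-pass filter.

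The constants are chosen in the following order: a large $H$, a small $\delta$, a large $R$, a small $\varepsilon$, and finally $m_0$. None depends on $U$ or $\mu$. The letters $c$ and $C$ denote positive absolute constants, unless a subscript shows dependence on $H$ or $\delta$.

**Preliminaries.** Let $\langle\cdot\rangle$ denote the average over $[-\pi,\pi]^2$. The spectral density of $\mu$ is $f=\int\vartheta_\alpha\,d\mu(\alpha)$, where $\vartheta_0=1$ and, by Poisson summation,
$$\vartheta_\alpha(\omega)=\sum_{x\in\mathbb Z^2}e^{-|x|^2/\alpha^2}e^{i\omega\cdot x}=\pi\alpha^2\sum_{k\in\mathbb Z^2}e^{-\alpha^2|\omega+2\pi k|^2/4}.\tag{9}$$
Thus $\langle g\vartheta_\alpha\rangle=\mathbb E\,g(\Omega)$ for periodic $g$, where $\Omega\sim N_2(0,2\alpha^{-2}I)$. Pairing $k$ with $-k$ gives $\vartheta_\alpha(\omega)\ge e^{-\alpha^2|\omega|^2/4}\vartheta_\alpha(0)$.

The kernel $F_\ell$ takes values in $[0,1]$, has mean $1/\ell$, and satisfies $1-F_\ell(\theta)\le\ell^2\theta^2/12$. Consequently
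$$1-F_R(L\omega_1)\le\rho(\omega)\le\min(2,\varepsilon^2m^2\omega_1^2).\tag{10}$$

A *filter of degree $d$* is a real, even trigonometric polynomial of degree at most $d$ in each variable. We have
$$z^\top P_\Sigma z=\max_{v:\,X^\top v=0}(2v^\top z-v^\top\Sigma v).$$
Convolving $z$ with the coefficients of a filter $\phi$ of degree $m/3$ gives a zero-sum vector supported in the lattice. Hence, for both mean structures,
$$z^\top P_\Sigma z\ge\langle\rho(2\phi-\phi^2f)\rangle.\tag{11}$$

We use three standard determinant facts.

- We have $n^{-1}\log|\Sigma|\ge\langle\log f\rangle$. Indeed, the eigenvalues are $\langle|\hat u_j|^2f\rangle$ for orthonormal eigenvectors $u_j$, and $\sum_j|\hat u_j|^2=n$, so Jensen's inequality applies.
- By Minkowski's inequality, $\Sigma\mapsto|\Sigma|^{1/n}$ is superadditive on positive semidefinite matrices. The same holds for integrals of such matrices.
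- On a $J\times J$ lattice, $|K_\alpha|^{1/J^2}=g_J(\alpha)^2$, where
$$g_J(\alpha)=\prod_{i=1}^{J-1}(1-e^{-2i/\alpha^2})^{1-i/J}.$$
This holds because $K_\alpha$ is the Kronecker square of $(q^{(i-j)^2})_{i,j}$, which is a diagonally scaled Vandermonde matrix with determinant $\prod_{i<j}(1-q^{2(j-i)})$.

**Step 1: There is substantial mass at bounded scales.** We show that, for an absolute $\alpha_0\ge2$,
$$|\Sigma|^{1/n}\le C\mu([0,\alpha_0]).\tag{12}$$
Put $k=\lfloor m/3\rfloor$ and $k'=\lceil0.98k\rceil$, and define
$$u(\theta)=\Pr\{\operatorname{Bin}(k,\sin^2(\theta/2))\ge k'\},\qquad\phi(\omega)=u(\omega_1)u(\omega_2).$$
By Markov's inequality, $u\ge1/2$ wherever $\sin^2(\theta/2)\ge0.99$. So $\langle\phi\rangle\ge2c_0$ for an absolute $c_0>0$. By (10), $\langle\rho\phi\rangle\ge c_0$ once $R\ge1/c_0$.

Since $\binom k{k'}\le(50e)^{k/50}\le(10/9)^{k'}$, we have $u(\theta)\le\min\{1,(\theta^2/3.6)^{k'}\}$. Therefore
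$$\mathbb E\,u(\Omega_1)^2\le j!\,(0.9\alpha^2)^{-j}\qquad(0\le j\le2k').$$
Let $\alpha_1^2=2k'/0.9$. For $2\le\alpha\le\alpha_1$, taking $j=\lfloor0.9\alpha^2\rfloor$ bounds the right side by $e^2\alpha e^{-0.9\alpha^2}$. On the other hand,
$$\log g_m(\alpha)\ge\int_0^\infty\log(1-e^{-2x/\alpha^2})\,dx=-\pi^2\alpha^2/12.$$
So in this range $\mathbb E\,u(\Omega_1)^2/g_m(\alpha)\le e^2\alpha e^{-0.07\alpha^2}$.

For $\alpha\ge\alpha_1$, take $j=2k'$. The resulting bound on the ratio is nonincreasing in $\alpha$, because $\alpha^{m-1}g_m(\alpha)$ is nondecreasing and $4k'\ge m-1$. Thus, for a large absolute $\alpha_0$ and all large $m$,
$$\langle\phi^2\vartheta_\alpha\rangle\le\tfrac14c_0^2|K_\alpha|^{1/n}\qquad(\alpha\ge\alpha_0).$$
Apply (11) to the best multiple of $\phi$, and then use Minkowski's inequality:
$$|\Sigma|^{1/n}\le\frac1{z^\top P_\Sigma z}\le\frac2{c_0^2}\langle\phi^2f\rangle\le\frac2{c_0^2}\mu([0,\alpha_0])+\frac12|\Sigma|^{1/n}.$$
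This proves (12).

**Step 2: Splitting the measure.** Our hypothesis is unchanged when $\mu$ is rescaled. By (12), we may therefore assume that the spectral density of $\mu|_{[0,\alpha_0]}$ lies in $[1,C_1]$ and that $|\Sigma|^{1/n}\le C_1$, for an absolute $C_1$.

Take $H>C_1$. Accumulate the mass of $\mu$ in increasing order of scale, until the spectral density at zero reaches $H$ or the scale reaches $\delta m$. Split an atom if necessary. This gives $\mu=\mu_1+\mu_2$, supported on $[0,\tau]$ and $[\tau,\infty)$ respectively, with $\alpha_0\le\tau\le\delta m$. Write $f_i$ and $\Sigma_i$ for the corresponding spectral densities and matrices. Then $1\le f_1\le H$, and either $f_1(0)=H$ or $\tau=\delta m$.

Define
$$\gamma=e^{\langle\log f_1\rangle},\qquad\Gamma=\langle1/f_1\rangle-1/\gamma,\qquad V=\langle(f_1-\langle f_1\rangle)^2\rangle,\qquad G=\frac1n\log|I+\Sigma_2/H|.$$
Since $\Sigma_1\preceq HI$, we have $|\Sigma|\ge|\Sigma_1|\,|I+\Sigma_2/H|$. Hence
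$$1\le\gamma\le\gamma e^G\le|\Sigma|^{1/n}\le C_1.\tag{13}$$
With $\psi(x)=x-1-\log x$, we have $\Gamma=\gamma^{-1}\langle\psi(\gamma/f_1)\rangle$. Therefore
$$c_HV\le\Gamma\le1.\tag{14}$$

Suppose that $f_1(0)=H$. Then $f_1\ge\sqrt H$ on the disc $|\omega|^2\le2\tau^{-2}\log H$. For large $H$ its radius is at most $\pi$, since otherwise $\log\gamma\ge(\pi/8)\log H$ would contradict (13). On this disc, $\psi(\gamma/f_1)\ge\frac14\log H$ for large $H$. Thus
$$\Gamma\ge c(\log H)^2/\tau^2\qquad\text{if }f_1(0)=H.\tag{15}$$

**Step 3: The well-conditioned part.** We construct a filter $\phi_1$ of degree $m/6$ with $0\le\phi_1\le1$ and
$$\langle\rho(2\phi_1-\phi_1^2f_1)\rangle\ge1/\gamma+\Gamma/2.\tag{16}$$
We need one moment bound. If $a(x)$ is a Gaussian mixture with scales at most $\beta$, where $\beta\ge1$, then
$$\sum_x|x|^2a(x)^2\le C\beta^2\sum_{x\ne0}a(x)^2.\tag{17}$$
Indeed, $a^2$ is also such a mixture. For a single kernel, the ratio $\sum_x|x|^2e^{-|x|^2/\alpha^2}\big/\sum_{x\ne0}e^{-|x|^2/\alpha^2}$ increases with $\alpha$ and is $O(\beta^2)$ at $\alpha=\beta$.

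Put $\Psi(\omega)=RF_R(L\omega_1)\ge0$, so that $1-\rho=(\Psi-1)/(R-1)$. We claim that, with $C_H$ independent of $R$,
$$\langle(\Psi-1)/f_1\rangle\le C_HV.\tag{18}$$
Let $b=\lceil3H^2\rceil$ and $R\ge2b$. Write $f_1=f_3+f_4$, where $f_3$ collects the scales at most $bL$. For large $m$ we have $bL\ge\alpha_0$, so $f_3\ge1$. For $\alpha\ge bL$,
$$\langle\Psi\vartheta_\alpha\rangle=\sum_{|j|<R}(1-|j|/R)e^{-j^2L^2/\alpha^2}\ge b/e\ge H^2.$$
Hence $\langle\Psi f_4\rangle\ge H^2\langle f_4\rangle$. Since $f_4/H^2\le1/f_3-1/f_1\le f_4$, it follows that
$$\langle(\Psi-1)/f_1\rangle\le\langle(\Psi-1)/f_3\rangle.$$

Let $\bar f=\langle f_3\rangle\ge1$ and $w=f_3-\bar f$. Then
$$\frac1{f_3}=\frac1{\bar f}-\frac w{\bar f^2}+\frac{w^2}{\bar f^2f_3}.$$
Both $\Psi-1$ and $w$ have mean zero and nonnegative Fourier coefficients. Therefore
$$\langle(\Psi-1)/f_3\rangle\le\langle\Psi w^2\rangle\le\sum_{\mathcal O}\Big(\sum_{x\in\mathcal O}\hat w(x)\Big)^2,$$
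where $\mathcal O$ runs over the cosets of $L\mathbb Z\times\{0\}$ in $\mathbb Z^2$. Apply Cauchy–Schwarz on each coset with weights $1+x_1^2/(bL)^2$, whose reciprocals sum to at most $1+\pi b$. By (17), the result is at most $Cb\sum_x\hat w(x)^2$. Since $0\le\hat w(x)\le\hat f_1(x)$ for $x\ne0$, this is at most $CbV$, which proves (18).

By (14) and (18), a large enough $R=R(H)$ gives $\langle\rho/f_1\rangle\ge1/\gamma+3\Gamma/4$. Let $\phi_1$ be the product Fejér mean of $1/f_1$ of order $\lfloor m/6\rfloor$. Then $0\le\phi_1\le1$. By Parseval's identity, $|\nabla(1/f_1)|\le|\nabla f_1|$ and (17),
$$\langle\rho f_1(\phi_1-1/f_1)^2\rangle\le CHm^{-2}\langle|\nabla f_1|^2\rangle\le CH\delta^2V\le\Gamma/4,$$
provided $\delta=\delta(H)$ is small. Subtracting this from $\langle\rho/f_1\rangle$ proves (16).

Now let $h$ be any filter of degree $m/6$ with $0\le h\le1$, and define
$$\operatorname{cost}(h)=2\langle\rho(1-h)\rangle+\langle\rho h^2f_2\rangle.$$
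Using $\phi=h\phi_1$ in (11) gives $z^\top P_\Sigma z\ge1/\gamma+\Gamma/2-\operatorname{cost}(h)$. Our hypothesis and (13) give $z^\top P_\Sigma z\le e^{-G}/\gamma\le1/\gamma-G/C_1$. So every such $h$ satisfies
$$\operatorname{cost}(h)\ge\Gamma/2+G/C_1.\tag{19}$$

**Step 4: High-pass filters.** Put $M=44\log H$ and $\ell_0=\lfloor\tau/\sqrt M\rfloor$. We have $\tau\ge2\sqrt M$. This follows from (14) and (15) for large $H$ if $f_1(0)=H$, and from $\tau=\delta m$ for large $m$ otherwise. Thus $\ell_0\ge\tau/(2\sqrt M)$.

For an integer $1\le\ell\le\ell_0$, let $d=\lfloor m/(12\ell)\rfloor$. Taking $\delta$ small ensures $d\ge M$. Define
$$h_\ell(\omega)=\Pr\{\operatorname{Bin}(2d,\,1-F_\ell(\omega_1)F_\ell(\omega_2))\ge d\}.$$
This is a filter of degree $m/6$. Markov's inequality and $\binom{2d}d\le4^d$ give
$$1-h_\ell\le2F_\ell(\omega_1)F_\ell(\omega_2),\qquad h_\ell\le\min\{1,(\ell^2|\omega|^2/3)^d\}.\tag{20}$$

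For $\alpha\ge\tau$, put $\zeta=2\ell^2/\alpha^2\le2/M$, and define
$$\Lambda_\ell(\alpha)=\min_{0\le j\le2d}j!\,\zeta^j=\prod_{i=1}^{2d}\min(1,i\zeta),\qquad\lambda_\ell=\ell^2\int\Lambda_\ell\,d\mu_2.$$
We have $\mathbb E|\Omega|^{2j}=j!(4/\alpha^2)^j$ and $(j+1)(2/3)^j\le4/3$. So (20) yields
$$\langle h_\ell^2\vartheta_\alpha\rangle\le\Lambda_\ell(\alpha),\qquad\mathbb E\{|\Omega|^2h_\ell(\Omega)^2\}\le6\alpha^{-2}\Lambda_\ell(\alpha).\tag{21}$$
In particular,
$$\operatorname{cost}(h_\ell)\le(8+2\lambda_\ell)/\ell^2.\tag{22}$$

The mass that passes through this filter forces a large determinant. Precisely, we claim that
$$G\ge c\,\ell^{-2}\log(1+H\lambda_\ell).\tag{23}$$
Each $i\le\min\{2d,1/(e\zeta)\}$ contributes at least one to $-\log\Lambda_\ell$. Hence
$$-\log\Lambda_\ell\ge\min\{2d,1/(2e\zeta)\}\ge M/11.\tag{24}$$
Let $J=\lfloor d/8\rfloor$. The inequality $-\log(1-e^{-x})\le\log_+(1/x)+2e^{-x}$ gives
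$$-\log g_J\Big(\frac\alpha{10\ell}\Big)\le\sum_{i=1}^J\log_+\frac1{100i\zeta}+2\min\Big(J,\frac1{100\zeta}\Big).$$
Each term on the right is at most $-\frac18\log\Lambda_\ell$. For the first, group the factors of $\Lambda_\ell$ in blocks of eight. For the second, use (24). Therefore
$$g_J(\alpha/(10\ell))^2\ge\Lambda_\ell^{1/2}\ge e^{M/22}\Lambda_\ell=H^2\Lambda_\ell.$$

Restrict $\Sigma_2/H$ to a subsquare of side $10\ell J\le m$. This can only decrease $|I+\Sigma_2/H|$. The subsquare is a union of $100\ell^2$ translates of a $J\times J$ lattice with spacing $10\ell$, each with the same covariance block $T$. Write the restricted matrix as $Z^\top Z$, with one block of columns $Z_i$ for each translate. Concavity of the log-determinant, followed by Minkowski's inequality, gives
$$nG\ge\log\Big|I+\sum_iZ_iZ_i^\top\Big|\ge\log|I+100\ell^2T|\ge J^2\log(1+H\lambda_\ell).$$
Since $J\ge cm/\ell$, this proves (23).

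**Step 5: Conclusion.** Suppose that $\lambda_\ell>1$ for some $\ell\le\ell_0$, and take the least such $\ell$. By (22), the filter $h_{\ell-1}$ has cost at most $40/\ell^2$. If $\ell=1$, the zero filter has cost $2$ and serves instead. But (23) gives $G\ge c\ell^{-2}\log H$. For large $H$ this contradicts (19). Hence $\lambda_{\ell_0}\le1$.

It follows from (22) that $\operatorname{cost}(h_{\ell_0})\le40M/\tau^2$. If $f_1(0)=H$, this contradicts (15) and (19) for large $H$. Hence $\tau=\delta m$, and $\ell_0\ge\delta m/(2\sqrt M)$.

Let $|\mu_2|$ be the total mass of $\mu_2$. Since $|I+T|\ge1+\operatorname{tr}T$ for $T\succeq0$,
$$G\ge n^{-1}\log(1+n|\mu_2|/H)\ge\frac{\min(|\mu_2|,1/n)}{2H}.\tag{25}$$
We compare this with the costs of two filters. By (10),
$$\operatorname{cost}(1)=\langle\rho f_2\rangle\le2\varepsilon^2|\mu_2|/\delta^2.$$
By (10), (20), (21) and the bound $F_\ell(\theta)\le\pi^2/(\ell\theta)^2$ on $[-\pi,\pi]$,
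$$\operatorname{cost}(h_{\ell_0})\le\frac{C\varepsilon m}{\ell_0^3}+\frac{6\varepsilon^2}{\delta^2\ell_0^2}\le\frac{C_{H,\delta}\,\varepsilon}n.$$
For small $\varepsilon=\varepsilon(H,\delta)$, these bounds contradict (19) and (25) unless $\mu_2=0$.

Finally, if $\mu_2=0$, then $\operatorname{cost}(1)=0$, and (19) gives $\Gamma=0$. By (14), $f=f_1$ is constant. Thus $\Sigma$ is a multiple of $I$. ∎
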